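# ON A QUASI-LINEAR EQUATION WITH DEFINABLE NON-NEGATIVE COEFFICIENTS

Claude

*Autonomous unpublished manuscript*

## SUMMARY

We find the exact asymptotic form of the non-negative solutions of Bellman's recurrence $x(n+1)=\operatorname{Max}_q A(q)x(n)$ in dimension $N$. The coefficients are assumed bounded, non-negative, and definable in an o-minimal structure. The matrices may be reducible, periodic and infinite in number. For semialgebraic data, on each residue class modulo $\operatorname{lcm}(1,\dots,N)$, each component either vanishes eventually or is asymptotic to $bn^\alpha\mu^n$, with $\alpha$ rational and $0\le\alpha\le N-1$. Every such exponent occurs, and definability cannot be omitted.

## §1. Introduction

We are concerned with the behavior for large $n$ of the solution of

$$(1)\qquad x_i(n+1)=\operatorname*{Max}_{q\in S}\sum_{j=1}^N a_{ij}(q)x_j(n),\qquad x_i(0)=c_i\ge0,\quad i=1,\dots,N.$$

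Bellman's theorem [2] states that $x_i(n)\sim ay_i\lambda^n$ if the coefficients are positive and a single $q$ maximizes the Perron root. We shall drop both assumptions, and ask instead that the coefficients be bounded, non-negative and definable in the sense of §2.

Put $L=\operatorname{lcm}(1,\dots,N)$. For semialgebraic or globally subanalytic data, our main result, Theorem 3, says that on each residue class modulo $L$ either $x_i(n)$ is eventually zero or

$$(2)\qquad x_i(n)\sim b\,n^{\alpha}\mu^n,\qquad b,\mu>0,\quad \alpha\in\mathbb Q\cap[0,N-1].$$

Here $\sim$ means that the ratio tends to $1$. For general definable data, $bn^\alpha$ is replaced by a definable, regularly varying function.

Earlier work falls into three groups. For finite $S$ and reducible matrices, growth of order $n^k\lambda^n$ with integer $k$ is treated by Sladký [12] and by Rothblum and Whittle [11], and Zijm [14] gives asymptotic expansions under aperiodicity assumptions. Next, there is the case in which a positive eigenvector exists. It includes Bellman's case and the irreducible case of Mandl and Seneta [10]. Here the theorem of Akian and Gaubert [1] shows, for arbitrary $S$, that $\lambda^{-n}x(n)$ approaches a periodic orbit; see also Lins [9]. Finally, Bolte, Gaubert and Vigeral [5] obtain the exponential rate of growth for general definable order-preserving homogeneous maps.

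These results give no asymptotic equivalent when $S$ is infinite and there is no positive eigenvector. Fractional exponents then appear, as they are known to do for general matrix products (see [13] and its references), and the maximizing $q$ need never settle. The existence of the constant $b$ in (2) is also a separate question from the order of growth. In §6 we give a compact $S$ for which a component lies between two positive multiples of $\sqrt n$, but its ratio to $\sqrt n$ has no limit.

The use of a tame discounted equation to study the iterates goes back to Bewley and Kohlberg [4], and in the o-minimal setting to [5]. In §2 one such equation gives the order of growth. The main step is Theorem 2, which needs no definability. It shows that, in the substochastic case, arbitrarily long iterations are uniformly approximated by a *bounded* number of discounted equations. The description by successive time scales behind it is familiar for uncontrolled Markov chains, cf. [3].

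## §2. The Homogeneous and Discounted Equations

Write (1.1) as $x(n+1)=Fx(n)$, reading Max as a supremum if it is not attained. Our conditions are:

(1) (a) the $a_{ij}(q)$ are non-negative and bounded on the non-empty set $S$;

(b) $F:\mathbb R^N\to\mathbb R^N$ is definable in an o-minimal expansion of the real field.

Condition (b) holds if $S$ and the $a_{ij}$ are definable. Examples are semialgebraic data, globally subanalytic data (such as functions analytic near a compact box $S$), and data built from these with $\exp$ and $\log$. We use the following standard facts [7], [8]. Definability is preserved by first-order constructions, including suprema and derivatives. A definable function on a half-line is eventually $C^1$ and monotone, and so has a finite or infinite limit. A positive semialgebraic or globally subanalytic function on a half-line is asymptotic to $bs^\alpha$, with $b>0$ and $\alpha$ rational.

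Inequalities and suprema of vectors are componentwise. A scalar added to a vector is added to every component, and $\mathbf 1=(1,\dots,1)$. We use the maximum norm and the matrix norm it induces.

A *Bellman map* is an order-preserving map of $\mathbb R^N$ whose components are convex and positively homogeneous. The map $F$ is one. So are its powers, and its restrictions $F_I$ to index sets $I$, obtained by setting the other variables equal to zero and keeping the components in $I$. A matrix $A$ is *admissible* for $F$ if $Ax\le Fx$ for all $x\in\mathbb R^N$. Its entries then satisfy $0\le A_{ij}\le F_i(e_j)$. By the supporting hyperplane theorem, for each $x$ there is an admissible $A$ with $Ax=Fx$.

Draw an arc $i\to j$ when $F_i(e_j)>0$. Then $F_i(x)$ depends only on the $x_j$ with $i\to j$. Also, $x_i(n)>0$ exactly when a walk of length $n$ leads from $i$ to the support of $c$. The strongly connected components of this graph are called *classes*.

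For each class $C$ the homogeneous equation

$$(2)\qquad F_Cy^C=\lambda_Cy^C$$

has a solution with $y^C>0$ and $\lambda_C\ge0$. Indeed, as in [2], Brouwer's theorem applied to the normalization of $y+F_Cy$ gives a non-zero solution $y^C\ge0$, and positivity spreads backwards along arcs. The number $\lambda_C$ is unique, since it is the exponential growth rate of every positive orbit of $F_C$. It vanishes only if $C$ contains no arc. Let $\lambda_i$ be the largest $\lambda_C$ among the classes accessible from $i$, its own class included.

For each $\mu>\max_C\lambda_C$ there is a vector $z>0$ with

$$(3)\qquad Fz\le\mu z.$$

To construct it, number the classes $C_1,C_2,\dots$ so that arcs between distinct classes lower the number, and put $z=t^ly^{C_l}$ on $C_l$. For $i\in C_l$ we have $F_i(z)\le\lambda_{C_l}z_i+O(t^{l-1})$, so a large $t$ will do.

Now let $\lambda$ be a positive value taken by the $\lambda_i$, and put

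$$I=\{i:\lambda_i=\lambda\},\qquad G=\lambda^{-1}F_I.$$

Consider the discounted equation

$$(4)\qquad (1+s)v=\mathbf 1+sGv,\qquad v\in\mathbb R^I,\quad s>0.$$

Throughout, $\tau_s$ is a random variable with $\Pr(\tau_s=j)=s^j/(1+s)^{j+1}$ for $j\ge0$. Its mean is $s$ and its variance is $s(1+s)$.

**Theorem 1.** *Under conditions (1), equation (4) has a unique solution $v(s)$. Each $v_i$ is definable and bounded below by a positive constant, and*

$$(5)\qquad sv_i'(s)/v_i(s)\to\alpha_i\in[0,N-1]\qquad(s\to\infty).$$

*The ratio $(G^n\mathbf 1)_i/v_i(n)$ lies between two positive constants for $n\ge1$.*

**Proof.** Apply (3) to $G$, with $1<\mu<1+1/s$. The order-preserving map $v\mapsto(\mathbf 1+sGv)/(1+s)$ is then a contraction in the norm $\max_i|v_i|/z_i$. Hence $v(s)$ exists and is unique, and so it is definable. It also follows from (3) that every matrix admissible for $G$ has spectral radius at most $1$.

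For a class $C\subset I$ with $\lambda_C=\lambda$, extend $y^C$ by zero. Then $Gy^C\ge y^C$. Each $i\in I$ has access, within $I$, to such a class. Therefore the maximum $u$ of the vectors $G^Ny^C$ over these classes is positive and satisfies $Gu\ge u$. Normalize it so that $\kappa\mathbf 1\le u\le\mathbf 1$, with $\kappa>0$. Iterating the contraction from $u$ gives $v(s)\ge u$. Since $G^nu$ increases with $n$, and $Gv(s)\le(1+1/s)v(s)$, we obtain

$$(6)\qquad \kappa\mathbf 1\le G^n\mathbf 1\le(e/\kappa)\,v(n),\qquad G^j\mathbf 1\le\kappa^{-1}G^n\mathbf 1\quad(j\le n).$$

Choose an admissible $A$ with $Av(s)=Gv(s)$. Then

$$(7)\qquad v(s)=s^{-1}\big((1+1/s)\mathrm{Id}-A\big)^{-1}\mathbf 1=\mathbb E\,A^{\tau_s}\mathbf 1\le\mathbb E\,G^{\tau_s}\mathbf 1.$$

For $s\ge1$, the matrix being inverted has bounded cofactors and a determinant of modulus at least $s^{-N}$. Thus $\kappa\le v_i(s)=O(s^{N-1})$. The definable function $sv_i'/v_i$ has a limit, and these bounds place it in $[0,N-1]$. In particular,

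$$v_i(s')\le(s'/s)^Nv_i(s)\qquad(s'\ge s\ge s_0).$$

It remains to bound $G^n\mathbf 1$ from below. Put $s=n/K$, with $K\ge1$ fixed and $n$ large. Split the last expectation in (7) at $\tau_s=n$ and use (6):

$$v_i(s)\le\kappa^{-1}(G^n\mathbf 1)_i+\frac{e}{\kappa K}\,\mathbb E(\tau_s/s)^{N+1}\,v_i(s).$$

The moment on the right is bounded for $s\ge1$. For a suitable $K$ we therefore have

$$(G^n\mathbf 1)_i\ge\tfrac12\kappa\,v_i(n/K)\ge\tfrac12\kappa K^{-N}v_i(n).\qquad∎$$

By varying $\lambda$ we obtain a function $v_i$ for every $i$ with $\lambda_i>0$. By (5), $v_i(n+m)\sim v_i(n)$ for each fixed $m$.

## §3. The Substochastic Case

No definability is assumed in this section until the Corollary at its end. Let $\mathcal M$ be the set of Bellman maps $U$ of $\mathbb R^N$ with $U\mathbf 1\le\mathbf 1$, and let $Q=[0,1]^N$. Such maps preserve $Q$ and satisfy $U(z+t)\le Uz+t$ for $t\ge0$. They are therefore nonexpansive, and their admissible matrices are substochastic. The set $\mathcal M$ is closed under composition and is compact for locally uniform convergence.

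We use the following case of the theorem of Akian and Gaubert [1, Theorem 1.1(4) and Corollary 1.3]. The cyclicity occurring there divides $L$.

(1) *For $U\in\mathcal M$ and $y\in\mathbb R^N$, the sequence $U^{Ln}y$ converges.*

Take $U\in\mathcal M$ and $y\in Q$, and put $T=U^L$ and $y(t)=T^ty$ for integers $t\ge0$. All constants below are independent of $U$ and $y$.

For $s\ge0$, let $J_sz$ be the unique solution $w$ of

$$(2)\qquad (1+s)w=z+sTw.$$

It is the fixed point of an order-preserving contraction. Consequently $(1+s)u\le z+sTu$ implies $u\le J_sz$, and likewise with both inequalities reversed. It follows that $J_s$ preserves order, maps $Q$ into $Q$, satisfies $J_s(z+t)\le J_sz+t$ for $t\ge0$, and is nonexpansive. It also follows that, for scalars $\gamma\ge0$,

$$(3)\qquad Tu\ge u-\gamma\ \Rightarrow\ J_su\ge u-s\gamma,\qquad Tu\le u+\gamma\ \Rightarrow\ J_su\le u+s\gamma.$$

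Directly from (2),

$$(4)\qquad \|TJ_sz-J_sz\|=\|J_sz-z\|/s\le1/s\qquad(z\in Q,\ s>0).$$

For a substochastic matrix $P$, the corresponding operator is the substochastic matrix

$$R_s(P)=\big((1+s)\mathrm{Id}-sP\big)^{-1}=\mathbb E\,P^{\tau_s},$$

and (3) holds with $P$ and $R_s(P)$ in place of $T$ and $J_s$. If $P$ is admissible for $T$, then $R_s(P)z\le J_sz$. Equality holds when $P$ is chosen so that $PJ_sz=TJ_sz$.

**Theorem 2.** *Given $\epsilon>0$, there are $\eta>0$ and integers $k,m,n_0$, depending only on $N$ and $\epsilon$, such that*

$$(5)\qquad \big\|T^ny-\sup J_{s_k}\cdots J_{s_1}T^my\big\|\le\epsilon$$

*for all $U\in\mathcal M$, $y\in Q$ and $n\ge n_0$. The supremum is taken over*

$$(6)\qquad 0\le s_l\le\eta n,\qquad |s_1+\dots+s_k-n|\le\eta n.$$

The proof requires five lemmas. The first three let us pass from $y(t)$ to $y(t')$ when $t'/t$ is bounded. The last two provide passages for which $t'/t$ may be arbitrarily large.

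**Lemma 1.** *(a) There is a sequence $\omega(j)\to0$ such that $\|y(t+h)-y(t)\|\le\omega(j)$ whenever $h\ge0$ and $t\ge jh$.*

*(b) Given $\delta>0$ and a positive integer $\Lambda$, there is a $K_1$ such that for every integer $n\ge1$ some integer $t_0\in[n,K_1n]$ satisfies*

$$\|y(t_0+h)-y(t_0)\|\le\delta\qquad(0\le h\le\Lambda t_0).$$

**Proof.** The functions $\|V^{L(j+1)}z-V^{Lj}z\|$ of $(V,z)\in\mathcal M\times Q$ are continuous. By nonexpansiveness and (1), they decrease to zero as $j\to\infty$. By Dini's theorem their maxima $\omega(j)$ tend to zero. The choice $V=U^h$ gives (a) for $t=jh$, and nonexpansiveness gives it for larger $t$.

For (b), fix $j_0\ge1$ with $\omega(j_0)\le\delta/2$. By (1), for each $(V,z)$ there is a $j\ge j_0$ with

$$\|V^{Ll}z-V^{Lj}z\|<\delta/2\qquad(j\le l\le(\Lambda+1)j).$$

For fixed $j$ this is an open condition on $(V,z)$. By compactness, $j$ can always be taken below a fixed $K_1$. Apply this to $(U^n,y)$ and put $t_0=jn$. The times between consecutive multiples of $n$ are covered by (a). ∎

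**Lemma 2.** *Let $z\in Q$ and $h\ge1$, and suppose that $\|T^jz-z\|\le\delta$ for $j=0,1,\dots,h$. Then $w=J_hz$ satisfies $\|w-z\|\le3\delta$ and $\|Tw-w\|\le3\delta/h$.*

**Proof.** Put $\gamma=\delta/h$ and

$$u=\max_{0\le j\le h}\big(T^jz-(h-j)\gamma\big).$$

Then $\|u-z\|\le\delta$. For $j<h$, the image under $T$ of the $j$th term is at least the $(j+1)$st term minus $\gamma$. The term $j=0$ is at most the term $j=h$. Hence $Tu\ge u-\gamma$. By (3),

$$J_hz\ge J_hu-\delta\ge u-2\delta\ge z-3\delta.$$

The same argument with $\min_j(T^jz+(h-j)\gamma)$ gives $J_hz\le z+3\delta$. The second assertion follows from (4). ∎

**Lemma 3.** *Given $\delta>0$ and $K\ge1$, every sufficiently large integer $m$ has the following property. If $m\le t\le t'\le Kt$ and $s=(t'-t)/m$, then $\|J_s^my(t)-y(t')\|\le\delta$.*

**Proof.** We begin with a standard estimate of the type due to Crandall and Liggett [6]. Let $\sigma_l$ be a sum of $l$ independent copies of $\tau_s$. For every $w$,

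$$(7)\qquad d_{l,p}:=\|J_s^lw-T^pw\|\le\|Tw-w\|\;\mathbb E|\sigma_l-p|.$$

For $l=0$ or $p=0$ this follows from nonexpansiveness and (3). Otherwise (2) gives $(1+s)d_{l,p}\le d_{l-1,p}+sd_{l,p-1}$. The expectations satisfy this recurrence with equality, so (7) follows by induction.

Fix $j\ge1$ with $\omega(j)\le\delta/12$, and let $m\ge j$. Apply Lemma 2 to $y(t)$, with $h=\lfloor t/j\rfloor\ge t/(2j)$. Together with (4), it gives a $w$ with

$$\|w-y(t)\|\le\delta/4,\qquad\|Tw-w\|\le2j/t.$$

The variable $\sigma_m$ has mean $t'-t$ and variance $ms(1+s)\le2K^2t^2/m$. Hence (7) yields

$$\|J_s^my(t)-y(t')\|\le\delta/2+2jK\sqrt{2/m},$$

which is at most $\delta$ for large $m$. ∎

Now let $M$ be a positive integer and put $\delta=1/M$. Call an integer $t\ge1$ a *resting time* if there are a matrix $P$ admissible for $T$ and an idempotent substochastic matrix $\Pi$ such that

$$(8)\qquad \|R_t(P)-\Pi\|\le\delta,\qquad \|R_{M^2t}(P)-\Pi\|\le\delta,\qquad \|\Pi y(t)-y(t)\|\le\delta.$$

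**Lemma 4.** *There is a $K$, depending only on $N$ and $M$, such that $[n,Kn]$ contains a resting time for every integer $n\ge1$.*

**Proof.** Put $\delta'=\delta/12$. For a substochastic matrix $B$, the matrices $B_j=R_{j-1}(B)B$ converge to the Abel limit of the powers of $B$. That limit is idempotent and substochastic. By an open cover of the compact set of substochastic matrices, there is an integer $\Lambda$ with the following property: for every such $B$ there are a $j$ with $1\le j\le\Lambda$ and an idempotent substochastic $\Pi$ such that

$$\|B_j-\Pi\|<\delta',\qquad\|B_{M^2j}-\Pi\|<\delta'.$$

Choose $t_0\in[n,K_1n]$ by Lemma 1(b), for $\delta'$ and $\Lambda$. Lemma 2 gives a $w\in Q$ with

$$\|w-y(t_0)\|\le3\delta',\qquad\|Tw-w\|\le3\delta'/(\Lambda t_0).$$

Take an admissible $P$ with $Pw=Tw$, and put $B=R_{t_0}(P)$. Since

$$\mathrm{Id}+lt_0(\mathrm{Id}-P)=lB^{-1}-(l-1)\mathrm{Id},$$

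we have $B_l=R_{lt_0}(P)$ for all $l\ge1$. Let $j$ and $\Pi$ correspond to this $B$, and put $t=jt_0$. The first two inequalities of (8) then hold, even with $\delta'$ in place of $\delta$.

By (3), $\|R_t(P)w-w\|\le3\delta'$, and so $\|\Pi w-w\|\le4\delta'$. Also $\|y(t)-w\|\le4\delta'$. These give the third inequality of (8). We may take $K=K_1\Lambda$. ∎

A *recurrent class* of $\Pi$ is an index set on which $\Pi$ is irreducible and stochastic. Fix one pair $(P,\Pi)$ for each resting time, and call the family of recurrent classes of $\Pi$ the *type* of that time. The number of possible types is bounded by an integer $H$ which depends only on $N$. It is essential that $H$ does not depend on $M$.

**Lemma 5.** *If $t\le t'$ are resting times of the same type, then*

$$J_{Mt'}J_{M^2t'}\,y(t)\ge y(t')-7\delta.$$

**Proof.** Let the two pairs be $(P,\Pi)$ and $(P',\Pi')$. Since $\Pi=\lim\Pi^n$, the columns of $\Pi$ outside its recurrent classes vanish, and its rows within any one recurrent class are equal. A row of $\Pi'$ indexed by such a class is a probability vector on that class. Thus $\Pi'\Pi$ and $\Pi$ have the same recurrent rows, and therefore

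$$\Pi\Pi'\Pi=\Pi^2=\Pi.$$

Put $z=y(t)$, $u=R_{M^2t'}(P')z$ and $w=J_{Mt'}u$. All three vectors lie in $Q$. We have $Tu\ge P'u\ge u-1/(M^2t')$, so (3) gives $w\ge u-\delta$. By (4), $Pw\le Tw\le w+\delta/t'$. Hence

$$R_t(P)w\le w+\delta,\qquad T^{t'-t}w\le w+\delta.$$

Using the first of these inequalities and (8), we find

$$w\ge R_t(P)u-2\delta\ge\Pi\Pi'z-4\delta\ge\Pi\Pi'\Pi z-5\delta\ge z-6\delta.$$

The second now gives $y(t')=T^{t'-t}z\le w+7\delta$. Since $u\le J_{M^2t'}z$, the lemma follows. ∎

**Proof of Theorem 2.** We may assume $\epsilon<1$. Choose $j$ with $\omega(j)\le\epsilon/2$, and put $\eta=\epsilon/(8(j+1)^2)$.

We first bound the supremum from above, for any fixed $k$ and $m$. At the vector to which it is applied, each $J_{s_l}$ agrees with $R_{s_l}(P_l)$ for some admissible $P_l$. Hence

$$J_{s_k}\cdots J_{s_1}y(m)\le\mathbb E\,y(m+\sigma),$$

where $\sigma$ is the sum of independent variables $\tau_{s_1},\dots,\tau_{s_k}$. By (6),

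$$\mathbb E(m+\sigma-n)^2\le(m+\eta n)^2+2n(1+\eta n)\le4\eta n^2$$

once $n$ is large in terms of $m$ and $\eta$. By Chebyshev's inequality, $|m+\sigma-n|\le n/(j+1)$ with probability at least $1-\epsilon/2$. On this event Lemma 1(a) gives $\|y(m+\sigma)-y(n)\|\le\epsilon/2$. The supremum is therefore at most $y(n)+\epsilon$.

For the lower bound, choose $M\ge(8H+1)/\epsilon$, put $\delta=1/M$, and take $K$ from Lemma 4. Put $\theta=\eta/(2HM^2)$. Choose $m\ge1/\eta$ so that Lemma 3 holds for $\delta$ and the ratio $2K/\theta$. Let $n\ge Km/\theta$, and consider only the resting times in $[m,\theta n]$.

Let $t_1\le Km$ be the first of them. Given $t_l$, let $t_l'$ be the last one of the same type as $t_l$. Let $t_{l+1}$ be the first one after $t_l'$, if there is any. No type occurs twice among the $t_l$, so the construction ends at some $t_h'$ with $h\le H$. Lemma 4, applied at $t_l'+1$, shows that

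$$t_{l+1}\le2Kt_l'\quad(l<h),\qquad \theta n\le2Kt_h'.$$

We now follow the chain

$$m\to t_1\to t_1'\to t_2\to\dots\to t_h'\to n,$$

using Lemma 5 for each passage $t_l\to t_l'$, and Lemma 3 for the other $h+1$ passages. The operators $J_s$ preserve order and satisfy $J_s(z-\gamma)\ge J_sz-\gamma$ for $\gamma\ge0$, so the errors add. The resulting composition carries $y(m)$ to a vector which is at least

$$y(n)-(8H+1)\delta\ge y(n)-\epsilon.$$

It has at most $k=(H+1)m+2H$ factors, and we make the number exactly $k$ by inserting copies of $J_0=\mathrm{Id}$.

The parameters supplied by Lemma 3 are each at most $n/m\le\eta n$, and their sum lies in $[n-\theta n,n]$. Those supplied by Lemma 5 have sum at most $2HM^2\theta n=\eta n$. Thus (6) holds, and (5) is proved. ∎

**Corollary.** *Let $U_s\in\mathcal M$ and $y_s\in Q$ for $s\ge1$, and suppose that $(s,z)\mapsto(U_sz,y_s)$ is definable. Then $U_n^ny_n$ converges as $n\to\infty$ in each residue class modulo $L$.*

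**Proof.** Fix $0\le r<L$ and $\epsilon>0$. Let $W(s)$ be the supremum in (5) formed with the map $T=U_s^L$, the initial vector $U_s^ry_s$, and the real number $(s-r)/L$ in place of $n$ in (6). Since $k$ and $m$ are fixed, $W$ is definable for large $s$. It is bounded, and so has a limit. By Theorem 2, $\|U_n^ny_n-W(n)\|\le\epsilon$ for all large $n\equiv r\pmod L$. As $\epsilon$ is arbitrary, $U_n^ny_n$ is a Cauchy sequence on this class. ∎

## §4. The Recurrence Relation

Call $F$ *aperiodic* if $\lambda_C^{-n}F_C^nz$ converges for every class $C$ with $\lambda_C>0$ and every $z\ge0$. This condition concerns only the diagonal blocks. We can now prove the main result.

**Theorem 3.** *Assume conditions (2.1), and let $x(n)$ be the solution of (1.1).*

*(a) Let all $c_j$ be positive. If $\lambda_i=0$, then $x_i(n)=0$ for $n\ge N$. If $\lambda_i>0$, there are positive constants $b_{ir}$, depending on $c$, such that*

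$$(1)\qquad x_i(n)\sim b_{ir}\,v_i(n)\,\lambda_i^n\qquad(n\to\infty,\ n\equiv r\bmod L).$$

*(b) If in addition $F$ is aperiodic, then $b_{ir}$ does not depend on $r$.*

*(c) Let $c\ge0$ be arbitrary, and fix $i$ and $r$. Either $x_i(n)=0$ for all large $n\equiv r\pmod L$, or*

$$(2)\qquad x_i(n)\sim g(n)\,\mu^n\qquad(n\to\infty,\ n\equiv r\bmod L),$$

*where $\mu>0$ and $g$ is a positive definable function with $sg'(s)/g(s)\to\alpha\in[0,N-1]$.*

*If $F$ is semialgebraic or globally subanalytic, then $\alpha_i$ and $\alpha$ are rational, and $v_i(n)$ and $g(n)$ may be replaced by positive multiples of $n^{\alpha_i}$ and $n^\alpha$.*

**Proof of (a).** If $\lambda_i=0$, no cycle is accessible from $i$, so no walk of length $N$ starts there.

Otherwise let $\lambda=\lambda_i$, and take $I$, $G$, $v$ and $\kappa$ from §2. We first treat the orbit under $G$ of a positive vector $z\in\mathbb R^I$. By homogeneity we may suppose that $z\le\kappa\mathbf 1$. Put

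$$(3)\qquad D_s=\operatorname{diag}v(s),\qquad U_s=\frac{s}{1+s}D_s^{-1}GD_s,\qquad y_s=D_s^{-1}z.$$

Equation (2.4) gives $U_s\mathbf 1\le\mathbf 1$, and we have $0\le y_s\le\mathbf 1$. The Corollary therefore applies, in dimension $|I|\le N$. Since

$$(4)\qquad D_n^{-1}G^nz=(1+1/n)^n\,U_n^ny_n,$$

the ratio $(G^nz)_i/v_i(n)$ converges on each residue class modulo $L$. By Theorem 1 the limits are positive.

We next restore the components of slower growth. Let $Z=\{j:\lambda_j<\lambda\}$. No arc leaves $Z$, and every arc from $I$ ends in $I\cup Z$. By (2.3), applied to $F_Z$, we have $\lambda^{-n}x_Z(n)=O(\rho^n)$ for some $\rho<1$. Hence $\xi(n)=\lambda^{-n}x_I(n)$ satisfies

$$G\xi(n)\le\xi(n+1)\le G\xi(n)+O(\rho^n).$$

The left inequality and (2.6) show that all components of $G\xi(n)$ are bounded below by a positive constant. Thus $\xi(n+1)\le(1+O(\rho^n))G\xi(n)$, and consequently

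$$(5)\qquad G^{n-m}\xi(m)\le\xi(n)\le(1+\epsilon_m)\,G^{n-m}\xi(m)\qquad(n\ge m),$$

where $\epsilon_m\to0$. Apply the result for $G$ to $z=\xi(m)$, and recall that $v_i(n-m)\sim v_i(n)$. On each residue class, the upper and lower limits of $\xi_i(n)/v_i(n)$ are then finite and positive, and their ratio is at most $1+\epsilon_m$. Letting $m\to\infty$ proves (1).

**Proof of (b).** By definability and compactness, the maps and vectors in (3) have limits $U\in\mathcal M$ and $y\in Q$ as $s\to\infty$. Every arc of $U$ is an arc of $G$.

For an arc $i\to j$ of $G$, equation (2.4) gives $(1+s)v_i\ge sG_i(e_j)v_j$. Thus, within a class $C$ of $G$, the ratios $v_i/v_j$ have finite positive limits. It follows that $U_C$ is conjugate to $\lambda^{-1}F_C$ by a positive diagonal matrix. Since $\lambda_C\le\lambda$ and $F$ is aperiodic, every non-negative orbit of $U_C$ converges.

We claim that $U^ny$ converges. By (3.1) it approaches a non-negative orbit $z(k)$, $k\in\mathbb Z$, with $z(k+L)=z(k)$. If this orbit is not constant, then

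$$\Delta=\max_{i,k}\big(z_i(k)-z_i(k+1)\big)>0.$$

Call a pair $(i,k)$ *extremal* if it attains this maximum. Choose $P_k$ admissible for $U$ with $P_kz(k-1)=z(k)$. Then

$$z(k)-z(k+1)\le P_k\big(z(k-1)-z(k)\big).$$

Since $P_k$ is substochastic, if $(i,k)$ is extremal and $(P_k)_{ij}>0$, then $(j,k-1)$ is extremal.

Among the classes of $G$ containing the index of an extremal pair, choose one, $C$, from which no other such class is accessible. When $i\in C$, the indices $j$ just mentioned also lie in $C$. By induction on $n$, every extremal pair $(i,k)$ with $i\in C$ therefore satisfies

$$z_i(k)\le\big(U_C^n\,z_C(k-n)\big)_i.$$

On the other hand, the non-negativity of the orbit gives

$$z_i(k+1)\ge\big(U_C^{n+1}z_C(k-n)\big)_i.$$

As $n\to\infty$ through multiples of $L$, the two right sides have the same limit. This contradicts $\Delta>0$ and proves the claim.

For each fixed $j$, nonexpansiveness now gives

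$$\limsup_{n\to\infty}\|U_n^{n+1}y_n-U_n^ny_n\|\le\|U^{j+1}y-U^jy\|,$$

and the right side tends to zero as $j\to\infty$. Since $v_i(n+1)\sim v_i(n)$, the limits of (4) on consecutive residue classes agree. By (5), the same holds for $\xi_i(n)/v_i(n)$.

**Proof of (c).** We first check that $F^L$ is always aperiodic. Its arcs correspond to the walks of length $L$ for $F$. Each of its classes lies in a class $C$ of $F$, and $(F^L)_C=(F_C)^L$, since a walk cannot leave $C$ and return. There is nothing to check if $\lambda_C=0$, so let $\lambda_C>0$.

A walk of length $L$ from $i$ to $j$ in $C$ can be completed to a closed walk. Repeating the closed walk $L$ times shows that some walk from $j$ to $i$ has length divisible by $L$. Hence $(F_C)^L$ is the direct sum of its restrictions to the classes of $F^L$ contained in $C$. The restriction of $y^C$ shows that each of these has eigenvalue $\lambda_C^L$. Finally, $\lambda_C^{-1}F_C$ is conjugate by $\operatorname{diag}y^C$ to a map in $\mathcal M$. The required convergence now follows from (3.1).

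Next, a walk of length $n\ge N$ contains a cycle of length at most $N$. Repetition of this cycle lengthens the walk by exactly $L$. Thus the support of $x(n)$ is contained in that of $x(n+L)$ for $n\ge N$. We can therefore choose $m\equiv r\pmod L$ so that all the vectors $x(m+Ln)$, $n\ge0$, have the same support $\Sigma$. For $i\notin\Sigma$ the first alternative holds.

The set $\Sigma$ contains the predecessors of its elements in the graph of $F^L$, so it is a union of classes of $F^L$. Hence $\Phi=(F^L)_\Sigma$ is a definable aperiodic Bellman map. It is the maximum of its admissible matrices, and so satisfies (2.1). Moreover,

$$x_\Sigma(m+Ln)=\Phi^nx_\Sigma(m)>0\qquad(n\ge0).$$

For $i\in\Sigma$, parts (a) and (b), applied to $\Phi$, give $x_i(m+Ln)\sim b\,\tilde v_i(n)\tilde\lambda_i^n$ with $b,\tilde\lambda_i>0$. This is (2), with

$$\mu=\tilde\lambda_i^{1/L},\qquad g(s)=b\mu^{-m}\,\tilde v_i\big((s-m)/L\big).$$

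The last assertion of the theorem follows from the behavior at infinity of semialgebraic and globally subanalytic functions, recalled in §2. ∎

No smaller modulus than $L$ serves for all $F$ in dimension $N$. A permutation matrix with a cycle of length $l\le N$, acting on a vector with distinct positive entries, forces the modulus to be divisible by $l$.

## §5. A Dynamic Programming Problem

The following process shows that every exponent allowed by (1.2) occurs. Fix a rational number $\gamma\in(0,1]$. A population has $N$ types, and individuals of type $1$ persist unchanged. At each stage we assign to each individual of type $j\ge2$ an effort $q\in[0,1]$, with two consequences:

(1) (a) it survives with probability $1-(1-\gamma)q$;

(b) it produces an individual of type $j-1$ with probability $q^{1-\gamma}$, where $q^0=1$.

Let $x_j(n)$ be the largest expected population after $n$ stages, starting from one individual of type $j$. Then $x_1(n)=1$, $x_j(0)=1$, and

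$$(2)\qquad x_j(n+1)=\operatorname*{Max}_{0\le q\le1}\Big[\big(1-(1-\gamma)q\big)x_j(n)+q^{1-\gamma}x_{j-1}(n)\Big].$$

The map $F$ is semialgebraic. Its classes are single indices with $\lambda_C=1$, so it is aperiodic. When $x_j\ge x_{j-1}>0$, the maximum is attained at $q=(x_{j-1}/x_j)^{1/\gamma}$, and

$$(3)\qquad F_j(x)=x_j\big[1+\gamma(x_{j-1}/x_j)^{1/\gamma}\big].$$

The discounted equation gives $v_1=1$ and $v_j-1=s(F_j(v)-v_j)$. For $s\ge1/\gamma$ we must have $v_j\ge v_{j-1}$, since otherwise the choice $q=1$ gives $F_j(v)-v_j>\gamma v_j$. Hence, by (3),

$$(v_j/v_{j-1})^{1/\gamma}=\gamma s\,v_j/(v_j-1),$$

and so $v_j(s)\sim(\gamma s)^{(j-1)\gamma}$.

Theorem 3 now shows that $x_{j-1}(n)/x_j(n)\to0$. Then (3) gives

$$x_j(n+1)^{1/\gamma}-x_j(n)^{1/\gamma}\sim x_{j-1}(n)^{1/\gamma},$$

and by summation and induction on $j$,

$$(4)\qquad x_j(n)\sim\left(\frac{n^{j-1}}{(j-1)!}\right)^{\gamma}.$$

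The exponent is $0$ for $j=1$. For $j=N$ it ranges over all rationals in $(0,N-1]$ as $\gamma$ varies.

## §6. The Role of the Hypotheses

Definability cannot be replaced by compactness of $S$ and continuity of the coefficients. In (5.2) take $N=2$ and $\gamma=1/2$, but restrict $q$ to $\{0\}\cup\{4^{-k}:k\ge0\}$. Writing $x$ for $x_2$, we have

$$(1)\qquad x(n+1)=x(n)+\frac{\psi(x(n))}{x(n)},\qquad \psi(x)=\max_{k\ge0}\Big[2^{-k}x-\tfrac12(2^{-k}x)^2\Big].$$

On $[1,\infty)$ the function $\psi$ is continuous and satisfies $\psi(2x)=\psi(x)$. It lies between $\psi(4/3)=4/9$ and $\psi(1)=1/2$. Thus

$$x(n+1)^2-x(n)^2=2\psi(x(n))+o(1),$$

and $x(n)$ lies between two positive multiples of $\sqrt n$ for $n\ge1$.

Suppose that $x(n)^2/n$ had a limit $b$ on some residue class. Since the increments of $x(n)^2$ are bounded, it would have this limit over all $n$. For any $1\le\xi<\xi'$, the mean of these increments over the stages with $2^k\xi\le x(n)\le2^k\xi'$ would then tend to $b$ as $k\to\infty$. Letting $\xi'\to\xi$ gives $2\psi(\xi)=b$ for every $\xi\ge1$, which is false. Since a bounded definable function has a limit, no formula (4.2) holds.

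Outside the semialgebraic and subanalytic cases, $g$ need not be a power. Take $x_1(n)=1$, $x_2(0)=1$ and

$$(2)\qquad x_2(n+1)=\operatorname*{Max}_{0<q\le1}\big[(1-q)x_2(n)+q(1-\log q)x_1(n)\big]=x_2(n)+e^{-x_2(n)}.$$

Conditions (2.1) hold. The increments of $e^{x_2(n)}$ tend to $1$, so $x_2(n)\sim\log n$.

Finally, the power law (1.2) fails if Max is replaced by Min, even with polynomial coefficients. Take $c=\mathbf 1$, $x_1(n+1)=x_1(n)$, $x_2(n+1)=x_1(n)+x_2(n)$, and

$$(3)\qquad x_3(n+1)=\operatorname*{Min}_{0\le q\le1}\big[(1-q)x_3(n)+q^2x_2(n)\big]=x_3(n)-\frac{x_3(n)^2}{4(n+1)}.$$

The increments of $1/x_3(n)$ are asymptotic to $1/(4n)$, so $x_3(n)\sim4/\log n$.
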